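# Deterministic Privacy in Consensus on Arbitrary Functions, and Differential Privacy for Monotone Analytic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions of their reference values the agents of a known, strongly connected network can agree on exactly while passive coalitions learn nothing else. Algorithms need only converge, and their memory and communication are unrestricted. For deterministic privacy, defined by the existence of indistinguishable executions, we give a necessary and sufficient condition that covers every function and every family of coalitions. It yields the exact minimum deterministic leakage of averaging and of differentiable convex optimization with a unique minimizer. We then characterize $(\varepsilon,\delta)$-differential privacy, with arbitrarily small $\delta$ on compact sets, for real-valued analytic functions with nonvanishing partial derivatives and coalition families closed under subsets. In this setting no coalition may split the other agents, and of any two complementary coalitions one must enter the function through a single aggregate. The price in optimal power dispatch separates the two notions on a ring of four agents.

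## 1 Introduction

We study privacy preservation in static consensus on a general function. Each agent $i\in\mathcal V=\{1,\dots,N\}$ holds a *reference value* $r^i\in X^i\subseteq\mathbb R^{d_i}$. A function $f:X\to\mathbb R^q$ on $X=\prod_iX^i$ is given, and an algorithm is *exact* if the estimate $x^i(k)$ of every agent converges to $f(r)$. The standard choice of $f$ is the average, but averages are often only an intermediate step. In the power dispatch example of Esteki and Kia [1], the generators compute two averages although they need only one price. We ask when the quantity of interest can be computed without disclosing anything more.

**Definition 1 (Malicious coalition).** A coalition is a nonempty proper subset $C\subset\mathcal V$. Its members know the network and the algorithm, and follow the algorithm. Its *view* consists of their reference values, their private choices and all messages they hear. The other agents are *honest*. We write $r\equiv_Cr'$ if $r$ and $r'$ agree on $C$ and $f(r)=f(r')$. □

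**Definition 2 (Privacy preservation).** Let $\mathcal C$ be a family of coalitions.

(a) An algorithm is *deterministically private* against $\mathcal C$ if, whenever $C\in\mathcal C$ and $r\equiv_Cr'$, every view of $C$ that is possible at $r$ is possible at $r'$.

(b) A randomized algorithm is *$(\varepsilon,\delta)$-private on $Q\subseteq X$* against $\mathcal C$ if
$$\Pr\nolimits_r(E)\le e^\varepsilon\Pr\nolimits_{r'}(E)+\delta$$
for all $C\in\mathcal C$, all $r\equiv_Cr'$ in $Q$ and all events $E$ determined by the view of $C$. □

For the average, privacy has been obtained through zero-sum noise [2, 3], deterministic perturbations [4] and pairwise masks [5]. Esteki and Kia [1] show that a dynamic consensus algorithm with private initial states already protects any agent that has an out-neighbor unheard by the malicious agent. Their criterion is the existence of indistinguishable executions, which Definition 2(a) requires for all equivalent pairs. They regard it as stronger than differential privacy. They also prove that additive perturbations of their algorithm cannot protect an agent whose incoming and outgoing messages are all heard. Beyond the average, function sharing hides individual costs but reveals their sum [6], and leakage bounds are known for maxima and medians under a global eavesdropper [7].

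In secure computation over private links, every finite function can be computed privately if no two coalitions cover $\mathcal V$ [8, 9]. Without this assumption, the classical characterizations concern two parties [10], or threshold coalitions and Boolean or ternary outputs [11, 12]. For the terminating protocols studied there, arguments that partition the agents do not capture all obstructions [13].

In this paper we prove two characterizations.

- **Theorem 3.4** settles deterministic privacy for every function, strongly connected network and coalition family. The only obstructions come from splicing executions together.
- **Theorem 3.9** settles $(\varepsilon,\delta)$-privacy, with arbitrarily small $\delta$ on compact sets, for real-valued analytic functions with nonvanishing partial derivatives and coalition families closed under subsets. In this class, for $N\ge4$ and scalar references, a symmetric function that withstands half of the agents must be an average up to changes of scale (Corollary 3.10).

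Both are feasibility results, and we make no claim of efficiency. Together they show that, for the same pairs of reference vectors, deterministic privacy can be attainable when differential privacy is not.

Several tools are borrowed. The role of hypergraph connectivity is due to Franklin and Yung [14]; see also [15]. Condition (D2) below is a network form of the corners lemma [10, 11], and our proof of its sufficiency tracks causal pasts as in asynchronous automata [16]. The second theorem uses Leontief–Gorman separability [17, 18], simulated parties and replicated secret sharing [9, 19], noise that hides rounding errors [20], and the frontier method of [21]. Combining full security against some coalitions with residual security against others was proposed in [22].

## 2 Problem Setting

The network is a finite set of *channels*. Each channel has a transmitter and an *audience*, which is the set of agents that hear it and includes the transmitter. In the local broadcast model of [1], agent $j$ has one channel, whose audience is $j$ and its in-neighbors. Point-to-point links are channels with audiences of size two. We assume throughout that the digraph of who hears whom is strongly connected, so any agent can *flood* a message to all others.

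A channel is *hidden* from a coalition $C$ if its audience avoids $C$. The *blocks* of $C$ are the connected components of the hypergraph on $\mathcal V\setminus C$ formed by the hidden audiences. Thus $C$ hears every channel whose audience meets a block without being contained in it.

An algorithm may depend on the network, $f$ and $\mathcal C$. Agent $i$ chooses a *seed* from a set $\Omega^i$, for example an initial state or an admissible perturbation signal. Its messages and estimate at step $k$ are arbitrary functions of $r^i$, its seed and the messages it heard earlier. An *execution* is specified by all references and seeds. In the deterministic setting, exactness is required for every execution. In the randomized setting, the seeds are independent with laws that do not depend on $r$, all spaces and maps are standard Borel, and exactness is required almost surely for each $r$.

We write $r[K\leftarrow y]$ for $r$ with its entries in $K\subseteq\mathcal V$ replaced by those of $y$. This replacement is a *move on $K$ at $r$* if it leaves $f$ unchanged.

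The remaining notions are needed only for differential privacy. A family $\mathcal C$ is *hereditary* if it contains all nonempty subsets of its members. The function $f$ is *regular* if each $X^i$ is a product of open intervals, $f$ is real-valued and analytic, and no partial derivative of $f$ vanishes anywhere. Let $J$ index the scalar coordinates of $r$, and let subscripts on $f$ denote partial derivatives. Write $J(A)$ for the coordinates owned by the agents in $A$, and $o(M)$ for the set of owners of $M\subseteq J$.

A nonempty set $M\subseteq J$ is a *module* if $f_j/f_l$ does not depend on $r_m$ for all $j,l\in M$ and $m\notin M$. A set of agents $A$ is *separable* if $J(A)$ is a module. As (3) below shows, $A$ then enters $f$ through one real aggregate. These notions are unchanged by analytic reparametrization of each coordinate, so in proofs we take $X=\mathbb R^J$ and all $f_j>0$.

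Put $\sigma_{jm}=f_{jm}/(f_jf_m)=\sigma_{mj}$. Then
$$\partial_m\log(f_j/f_l)=f_m(\sigma_{jm}-\sigma_{lm}).$$
So the modules of $f$ are the modules of the complete graph on $J$ whose edges are colored by the functions $\sigma_{jm}$. Say that two sets *overlap* if they intersect and neither contains the other. We use the decomposition theorem for such colored graphs [23]:

- The union, intersection, differences and symmetric difference of two overlapping modules are modules.
- The modules that overlap no module are the nodes of a tree under inclusion, with root $J$ and singleton leaves. Call an inner node *complete* if it has at least three children and every nonempty union of its children is a module, and *prime* otherwise. Every module is a node or a union of children of a complete node.

## 3 Privacy Preservation Analysis

Both of our algorithms use the following subroutine.

**Lemma 3.1 (Private transfer).** Let $\mathbb A$ be an abelian group. Any agent $i$ can deliver a value $a\in\mathbb A$ to another agent $j$, on a fixed schedule and using pads from $\mathbb A$, with the following property. If $i$ and $j$ lie in the same block of a coalition $C$, then replacing $a$ by $a'$ and translating the hidden pads by amounts depending only on $a-a'$ leaves the observations of $C$ unchanged.

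*Proof.* On each channel the transmitter addresses one pad to every other member of the audience. Let $m^l$ be the sum of the pads addressed to agent $l$ minus the sum of those it sent, so that $\sum_lm^l=0$. Agent $i$ floods $m^i+a$, and each $l\ne i,j$ floods $m^l$. Agent $j$ adds these values to $m^j$ and obtains $a$.

If $i$ and $j$ share a block, they are joined by a path of transmitter–listener pairs of hidden channels. Add $\pm(a-a')$ to the pads along this path so that $m^i$ increases by $a-a'$, $m^j$ decreases by the same amount, and no other $m^l$ changes. The flooded values then stay the same. ∎

In particular, for finite $\mathbb A$ and uniform pads, the law of these observations does not depend on $a$.

We begin with deterministic privacy. Let $\mathcal K$ be the set of all blocks of all coalitions in $\mathcal C$, and consider two conditions.

**(D1)** If $C\in\mathcal C$ and $r\equiv_Cr'$, then $f(r[K\leftarrow r'])=f(r)$ for every block $K$ of $C$.

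**(D2)** For all disjoint $K,K'\in\mathcal K$ and all $r,y,y'\in X$,
$$f(r[K\leftarrow y])=f(r[K'\leftarrow y'])=f(r)\quad\Longrightarrow\quad f(r[K\leftarrow y][K'\leftarrow y'])=f(r).$$

**Lemma 3.2 (A sufficient condition for deterministic privacy).** If (D1) and (D2) hold, there is an algorithm that is deterministically private against $\mathcal C$ and whose estimates equal $f(r)$ after finitely many steps of every execution.

*Proof.* The agents maintain a public base vector $s\in X$ and use $z=f(s)$ as their estimate. Agent $i$ also keeps a *log* $\Lambda^i$, which is a finite set of records $(\text{time},K,y_K)$. For a set $D$ of records, let $s(D)$ be obtained from $s$ by applying the replacements $[K\leftarrow y]$ in time order. The *claim* of agent $i$ is its entry in $s(\Lambda^i)$. The algorithm repeats the following cycle.

1. Except in the first cycle, every agent floods whether it objects. In the first cycle, or if some agent objects, a *reset* occurs. Each agent $i$ floods an element of $X^i$, these elements form the new $s$, and all logs are emptied.
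2. The sets $K\in\mathcal K$ hold sessions in a fixed order. Each $i\in K$ sends the other members either "idle" or a proposal $y^i\in X^i$ together with its log. If all members propose, they form $\Lambda=\bigcup_{i\in K}\Lambda^i$ and test whether
$$f(s(\Lambda)[K\leftarrow y])=z.\tag{1}$$
If so, the record $(\text{time},K,y_K)$ is *accepted*, and each member's log becomes $\Lambda$ together with this record. In all other cases the logs are unchanged.

Session messages are sent by Lemma 3.1. Here $\mathbb A$ is the group of finitely supported real sequences, "idle" is encoded as $0$, and the other messages are encoded injectively as nonzero elements.

The seed of agent $i$ consists of its pads, an integer $T^i\ge1$, and an arbitrary script of its objections, flooded elements and proposals in the cycles before $T^i$. From cycle $T^i$ on, the agent is idle in every session, objects exactly when its claim differs from $r^i$, and floods $r^i$ at every reset.

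*An invariant.* Let $\mathcal D$ be the set of records accepted since the last reset. Order it by the transitive closure of the relation "is earlier than, and has a block that intersects the block of". By induction, $\Lambda^i$ is the down-set generated by the last record involving $i$, or is empty if there is none. The set $\Lambda$ in (1) is therefore the set of strict predecessors of the new record. It also follows that the vector of claims is $s(\mathcal D)$. We show that
$$f(s(D))=z\quad\text{for every down-set }D\subseteq\mathcal D.\tag{2}$$

We use induction on $|D|$, the empty case being clear. If $D$ has one maximal record, (2) is the test that this record passed. Otherwise let $\rho,\rho'$ be distinct maximal records. They are incomparable, so their blocks are disjoint. By induction, (2) holds for $D\setminus\{\rho\}$, $D\setminus\{\rho'\}$ and $D\setminus\{\rho,\rho'\}$. By maximality, no later record of $D$ overwrites $\rho$ or $\rho'$. Hence both are moves at $s(D\setminus\{\rho,\rho'\})$, and (D2) gives (2) for $D$.

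*Exactness.* Let $T=\max_iT^i$. If cycle $T$ has a reset, then $s=r$. If it does not, nobody objected, so $s(\mathcal D)=r$. In both cases the claims equal $r$, and $z=f(r)$ by (2). Nothing changes afterwards.

*Privacy.* Fix an execution at $r$, a coalition $C\in\mathcal C$ and $r'\equiv_Cr$. Give each honest agent $i$ the reference $r'^i$ and the integer $T+1$. Let its script repeat its original choices through cycle $T$, except that in cycle $T$ it proposes $r'^i$ in the session of its own block of $C$.

We check that the test of each block $K$ of $C$ succeeds. These blocks are disjoint and all other sessions of cycle $T$ are idle, so we may take $\mathcal D$ and the union $\Lambda$ of the logs of $K$ as they stand before these sessions. By (D1), $[K\leftarrow r']$ is a move at $r=s(\mathcal D)$. Delete the records of $\mathcal D\setminus\Lambda$ one at a time, from latest to earliest. Every intermediate set is a down-set, so every deletion is a move by (2). Its block is disjoint from $K$, because $\Lambda$ contains all records involving $K$. By (D2), $[K\leftarrow r']$ remains a move after each deletion. This proves (1).

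After cycle $T$ the claims equal $r'$. From then on nobody objects or proposes, as in the original execution. The only changed messages are transfers within blocks of $C$, and Lemma 3.1 supplies honest pads that leave the view of $C$ unchanged. ∎

**Lemma 3.3 (A necessary condition for deterministic privacy).** Consider any exact algorithm. If executions at $r$ and $r'$ give a coalition $C$ the same view, then $f(r[K\leftarrow r'])=f(r)$ for every block $K$ of $C$. If the algorithm is deterministically private against $\mathcal C$, then (D1) and (D2) hold.

*Proof.* Partition $\mathcal V$ and assign an execution to each part. Suppose that these executions agree on every channel whose audience meets two parts. Give each agent its reference and seed from the execution assigned to its part. By induction on the step, every agent hears the same messages as in its assigned execution, and so has the same estimates. We call this a *splice*.

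Let executions $e$ at $r$ and $e'$ at $r'$ give $C$ the same view. The coalition hears every channel that meets both $K$ and its complement, so we can splice $e'$ on $K$ with $e$ elsewhere. The result $e_1$ is an execution at $r[K\leftarrow r']$ that agents outside $K$ cannot tell from $e$. Exactness gives the first assertion, and hence (D1).

Now assume the premise of (D2), and fix an execution $e$ at $r$. Privacy and the preceding splice give an execution $e_1$ at $r[K\leftarrow y]$ whose messages differ from those of $e$ only on channels inside $K$. Similarly they give $e_2$ at $r[K'\leftarrow y']$. Splice $e_1$ on $K$, $e_2$ on $K'$ and $e$ elsewhere. This is an execution at $r[K\leftarrow y][K'\leftarrow y']$ in which the estimates of $K$ converge to $f(r)$. ∎

Lemmas 3.2 and 3.3 give our first main result.

**Theorem 3.4 (Characterization of deterministic privacy).** Let the network be strongly connected, let $f:X\to\mathbb R^q$ be any function, and let $\mathcal C$ be any family of coalitions. An exact algorithm that is deterministically private against $\mathcal C$ exists if and only if (D1) and (D2) hold.

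**Remark 3.1 (What the guarantee means).** Like the admissible perturbations in [1], the choices in Lemma 3.2 are restricted only in their long-run behavior. No agent need know when its estimate is final. In some executions the true references are even flooded, and the coalition is merely unable to rule out a later hidden move. Deterministic privacy alone therefore guarantees deniability and places no bound on statistical inference. □

**Corollary 3.5 (Minimum leakage of averaging and optimization).** Suppose that for each $r\in X$, $f(r)$ is the unique minimizer of $\sum_ic^i(z;r^i)$ over $z\in\mathbb R^q$, where each $c^i$ is convex and differentiable in $z$. There is one exact algorithm with the following property. For every coalition $C$ and every execution at $r$, the vectors $r'$ consistent with the view of $C$ are exactly those that agree with $r$ on $C$ and satisfy
$$\sum_{i\in K}\nabla c^i(f(r);r'^i)=\sum_{i\in K}\nabla c^i(f(r);r^i)\quad\text{for every block }K\text{ of }C.$$
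No exact algorithm leaves any other vector consistent with the view.

*Proof.* We have $f(r)=z$ if and only if $\sum_i\nabla c^i(z;r^i)=0$. So the moves on $K$ are the replacements that preserve the displayed sum, and moves on disjoint sets can always be combined. Apply Theorem 3.4 to the family of all coalitions with exactly one block, for which (D1) is trivial.

If $K$ is a block of an arbitrary coalition $C$, then $\mathcal V\setminus K$ belongs to this family and contains $C$. We can therefore change the blocks of $C$ one after another without changing its view. The opposite inclusion, for every exact algorithm, is the first assertion of Lemma 3.3. ∎

For the average, take $c^i=(z-r^i)^2/2$. The unavoidable leakage is then the sum over each block. Under local broadcast, an honest agent is a block by itself exactly when the coalition hears it and all its out-neighbors. The obstruction found in [1] for additive perturbations thus holds for every exact algorithm.

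Remark 3.1 raises the question of when deniability can be replaced by statistical secrecy. For regular $f$ and hereditary $\mathcal C$, the answer is given by two further conditions.

**(S1)** Every $C\in\mathcal C$ has exactly one block.

**(S2)** If $A$ and $\mathcal V\setminus A$ both belong to $\mathcal C$, then at least one of them is separable.

We first express $f$ along its tree of modules. The following is a smooth form of Gorman's theorem [18].

**Lemma 3.6 (Tree form of a regular function).** For regular $f$ there are analytic functions $w_M(r_M)$, one for each node $M$, with $w_J=f$ and the following properties. Let $I_M$ be $r_j$ if $M=\{j\}$, the vector of the children's $w$-values if $M$ is prime, and their sum if $M$ is complete.

(a) $w_M=\Gamma_M(I_M)$, where $\Gamma_M$ is analytic on an open set containing all values of $I_M$.

(b) Let $\mathcal T$ consist of one node, or of some children of a complete node. If $r$ and $r'$ agree outside $\bigcup\mathcal T$ and $f(r)=f(r')$, then $\sum_{M\in\mathcal T}w_M$ has the same value at $r$ and $r'$.

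*Proof.* Let $g$ be a smooth function on a Euclidean space with positive partial derivatives. Every line in the direction $\mathbf 1$ meets every nonempty level set of $g$ exactly once. The level sets are therefore smooth graphs, and in particular connected. So any smooth function whose gradient is everywhere parallel to $\nabla g$ is constant on them.

For a module $M$, define $v_M(r_M)$ as the number $t$ with $f(t\mathbf 1,0)=f(r_M,0)$, where the coordinates outside $M$ are set to zero. This function is analytic and has positive partial derivatives. The direction of the gradient of $f$ in $r_M$ does not depend on the other coordinates, so
$$f(r)=f(v_M(r_M)\mathbf 1,\,r_{J\setminus M}).\tag{3}$$
If $M$ has children $M_1,\dots,M_n$, put $g(t)=v_M(t_1\mathbf 1,\dots,t_n\mathbf 1)$. Applying (3) to each child gives $v_M=g(v_{M_1},\dots,v_{M_n})$.

Suppose $M$ is complete. Since $M_a\cup M_b$ is a module, $g_a/g_b$ is a function $\rho_{ab}(t_a,t_b)$. The identity $\rho_{ac}=\rho_{ab}\rho_{bc}$ shows that $\psi_a(t)=\rho_{ac}(t,0)g_c(0)$ is the same for all $c\ne a$. Choosing $c\notin\{a,b\}$ gives $\rho_{ab}=\psi_a(t_a)/\psi_b(t_b)$. Let $\varphi_a$ be a primitive of $\psi_a>0$. The gradient of $\sum_a\varphi_a(t_a)$ is parallel to $\nabla g$, and $g(t,\dots,t)=t$. Hence
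$$\sum_a\varphi_a(v_{M_a})=\Phi(v_M),\qquad\Phi=\sum_a\varphi_a,\quad\Phi'>0.\tag{4}$$

Set $w_{M_a}=\varphi_a(v_{M_a})$ under a complete parent and $w_{M_a}=v_{M_a}$ under a prime parent. Each $w_M$, including $w_J=f$, is an analytic function of $v_M$, and (a) follows.

By (3), the value $f(r)$ and the coordinates outside a node $M$ determine $v_M$. This proves (b) for one node. For several children, apply it to the parent and use (4). ∎

**Lemma 3.7 (A sufficient condition for differential privacy).** Let $f$ be regular and $\mathcal C$ hereditary, and assume (S1) and (S2). For every compact $Q\subset X$ and $\delta\in(0,1]$, there is an exact algorithm that is $(0,\delta)$-private on $Q$ against $\mathcal C$. Each of its messages has finitely many bits.

*Proof.* Let $\mathcal N$ be the family of nonseparable sets of the form $\mathcal V\setminus C$ with $C\in\mathcal C$. Its members intersect pairwise. Indeed, suppose $H,H'\in\mathcal N$ are disjoint. By heredity both belong to $\mathcal C$, so their complements are separable by (S2). If $H\cup H'=\mathcal V$, then $H$ is separable. Otherwise the complements overlap, and their difference $H$ is again separable. Both cases contradict $H\in\mathcal N$.

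The algorithm runs independent stages $k=1,2,\dots$. We first describe a stage as if each tree node were a trusted processor.

*The stage.* The parameters are a grid step $h$, an odd prime $p$ and a noise level $\eta_d$ for each depth $d$. Put $[t]=\lfloor t/h\rfloor\bmod p$. For $y\in\mathbb Z_p$, let $\langle y\rangle$ be $h$ times its representative in $(-p/2,p/2)$. Extend each $\Gamma_M$ by zero outside its domain. The agents supply the following inputs.

- The owner of coordinate $j$ feeds $[r_j]$ to the leaf $\{j\}$.
- For each node $M$ of depth $d$, each $i\in o(M)$ feeds $M$ a noise $\zeta_{M,i}$, uniform on the integers of absolute value at most $\eta_d/h$.
- For each pair $M,M'$ of children of a complete node, a fixed agent of $o(M)$ draws a uniform *mask* $\pi\in\mathbb Z_p$ and transfers it to a fixed agent of $o(M')$. They feed $\pi$ to $M$ and $-\pi$ to $M'$.

Node $M$ computes
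$$y_M=[\Gamma_M(\hat I_M)]+\sum_{i\in o(M)}\zeta_{M,i}+(\text{masks fed to }M)\pmod p$$
and passes it to its parent. Here $\hat I_M$ is $\langle[r_j]\rangle$ at a leaf, $(\langle y_{M'}\rangle)_{M'}$ at a prime node and $\langle\sum_{M'}y_{M'}\rangle$ at a complete node, where $M'$ ranges over the children. The masks cancel, so no $\hat I_M$ depends on them. The root publishes $y_J$, and all agents adopt the estimate $\langle y_J\rangle$.

*Parameters and exactness.* Let $Q_k$ be a closed cube containing $Q$ and $[-k,k]^J$. Put $\gamma=\delta2^{-k}/(3|J|)$ and $\eta_0=2^{-k}$. Given $\eta_d$, uniform continuity near the compact sets $I_M(Q_k)$ gives $\tau_d>0$ such that, at depth $d$, an input error of at most $\tau_d$ in the maximum norm changes $\Gamma_M$ by at most $\gamma\eta_d$. Set $\eta_{d+1}=\tau_d/(|J|(N+2))$. Then choose $h\le\min_d\min\{\tau_d,\gamma\eta_d\}$, and finally $p$ so large that no unmasked value or sum wraps around for $r\in Q_k$.

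Induction from the leaves gives, for all $r\in Q_k$ and all noise values,
$$|\Gamma_M(\hat I_M)-w_M(r_M)|\le\gamma\eta_d.\tag{5}$$
Indeed, with rounding and noise each child contributes an input error of at most $(N+2)\eta_{d+1}$. In particular $|\langle y_J\rangle-f(r)|\le(N+2)2^{-k}$ on $Q_k$, so the algorithm is exact.

*Removing the trusted processors.* Each node has its own pairwise intersecting family
$$\mathcal F_M=\{o(M)\}\cup\{H\in\mathcal N:H\cap o(M)\ne\emptyset\}.$$
A value $a\in\mathbb Z_p$ is held at $M$ as shares $(a_S)_{S\in\mathcal F_M}$ with sum $a$, where every member of $S$ knows $a_S$. An agent *deals* a value at $M$ by drawing such shares uniformly and transferring them by Lemma 3.1 with fresh uniform pads. Inputs and constants are dealt, and values are added share by share. To multiply $a$ and $b$, a fixed agent of $S\cap S'$ deals $a_Sb_{S'}$ for each pair $(S,S')$, and the results are added.

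Every function over $\mathbb Z_p$ is a polynomial, so these operations compute $y_M$ on a fixed schedule. To pass $y_M$ upward, a fixed member of each $S$ deals its share at the parent, and the results are added. The shares of $y_J$ are flooded.

*What a coalition sees.* Fix $C\in\mathcal C$ and let $H=\mathcal V\setminus C$. We designate some nodes as *safe*, each with a set $S_M\in\mathcal F_M$ contained in $H$.

- If $H\in\mathcal N$, then $M$ is safe when $o(M)$ meets $H$, and $S_M=H$.
- If $H$ is separable, then $M$ is safe when $M\subseteq J(H)$, and $S_M=o(M)$.

In both cases the honest references enter only safe leaves. Let $\mathcal T$ be the set of safe nodes that are the root or have an unsafe parent. In the first case $\mathcal T=\{J\}$. In the second, $\mathcal T$ is one node or a set of children of a complete node, with union $J(H)$.

We claim that the view of $C$ in a stage can be sampled from three items:

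1. the references $r_C$;
2. the noises and masks that are known to $C$ or fed to unsafe nodes;
3. the values $(y_M)_{M\in\mathcal T}$.

By (S1) and Lemma 3.1, the observations during a transfer between honest agents can be sampled without its value. The value of any other transfer is known to $C$. It therefore suffices to sample the published shares and all shares of every dealing, omitting only the $S_M$-share when an honest agent deals at a safe node $M$.

We proceed in time order. When an honest agent deals at a safe node, the required shares are uniform and independent of the past. For any other dealing it suffices to know the value dealt. This is a constant, a listed input, a share or a product of two shares. Every share other than an $S_M$-share at a safe node is a sum of numbers already sampled. No member of $C$ is asked to deal from an $S_M$-share. An honest agent uses one in a dealing at an unsafe node only when passing up $y_M$ for $M\in\mathcal T$, and that share equals $y_M$ minus the other shares. The same applies to the publication of $y_J$. This proves the claim.

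*Privacy.* Choose one noise $\zeta^*$ fed by an honest agent to a node of $\mathcal T$. Condition on all other noises and on all masks except those between two nodes of $\mathcal T$. The remaining masks make $(y_M)_{M\in\mathcal T}$ uniform given its sum. By the claim, the law of the view depends on $r_H$ only through the law of
$$\zeta^*+\sum_{M\in\mathcal T}\lfloor\Gamma_M(\hat I_M)/h\rfloor,$$
and the second term does not depend on $\zeta^*$.

Let $r\equiv_Cr'$ lie in $Q$, and let $d$ be the depth of the nodes in $\mathcal T$. By Lemma 3.6(b) and (5), the second terms for $r$ and $r'$ differ by at most $|J|(2\gamma\eta_d/h+1)\le3|J|\gamma\eta_d/h$. The noise $\zeta^*$ is uniform on at least $\eta_d/h$ consecutive integers. So the two stage views have total variation distance at most $3|J|\gamma=\delta2^{-k}$. Summing over the independent stages gives $\delta$. ∎

**Lemma 3.8 (A sufficient condition for loss of differential privacy).** Let $f$ be regular, and suppose that (S1) or (S2) fails. There is a finite set $Q\subset X$ with the following property. For every $\varepsilon\ge0$ there is $\delta>0$ such that no exact algorithm is $(\varepsilon,\delta)$-private on $Q$ against $\mathcal C$.

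*Proof.* Partition $\mathcal V$ into nonempty sets $A$ and $B$, and draw $r_A$ and $r_B$ independently from finite sets. List in time order, one at a time, the messages on channels that meet both sides. Let $\mathcal G_t$ be generated by the first $t$ of them. Each is a function of the earlier ones and of the references and seeds on its transmitter's side.

By induction, the references and seeds of the two sides are conditionally independent given $\mathcal G_t$, and a message from one side does not change the conditional law of the other. By martingale convergence, the independence also holds given $\mathcal G_\infty$. Each side can compute $f(r)$ from its own data and $\mathcal G_\infty$. So $f(r)$ is conditionally independent of itself, and is almost surely determined by $\mathcal G_\infty$. Therefore
$$\text{the law of }(r_A,r_B)\text{ given }\mathcal G_\infty\text{ is a product law on one level set of }f.\tag{6}$$

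*Failure of (S1).* Let $C\in\mathcal C$ have several blocks, and let $A$ be one of them. From any $r$, obtain $r'\equiv_Cr$ by slightly raising a coordinate in $A$ and lowering one in another block. Let each side independently take its part of $r$ or of $r'$ with probability $1/2$. The two mixed vectors have values different from $f(r)$, and a product law supported on $\{r,r'\}$ is a point mass. By (6), $\mathcal G_\infty$ distinguishes $r$ from $r'$ almost surely. The coalition hears all these messages, so privacy fails for every $\delta<1$.

*Failure of (S2).* Let $A,B\in\mathcal C$ be complementary and both nonseparable. Some derivative $\partial_m(f_j/f_l)$ with $j,l\in J(A)$ and $m\in J(B)$ is not identically zero. The same holds for some $\partial_{m'}(f_{j'}/f_{l'})$ with the sides exchanged. By analyticity, both are nonzero throughout some open box $U\times W$. Choose distinct $a,a'\in U$ that differ only in coordinate $m'$, and distinct $b,b'\in W$ that differ only in coordinate $m$.

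The gradients of $f(\cdot,b)$ and $f(\cdot,b')$ are nowhere parallel on $U$. Hence $\Psi=(f(\cdot,b),f(\cdot,b'))$ is an open map from $U$ to $\mathbb R^2$. Call two points of $U$ *linked*, with *witness* $b$ or $b'$, if the corresponding component of $\Psi$ agrees at them. For $v$ near $u$, the point $(\Psi_1(u),\Psi_2(v))$ lies in $\Psi(U)$, so $u$ and $v$ are joined by two links. Since $U$ is connected, a finite chain $A_0$ of distinct, successively linked points joins $a$ to $a'$. In the same way, a chain $B_0\subset W$ with witnesses $a,a'$ joins $b$ to $b'$.

Let $Q=A_0\times B_0$, on which $f$ is not constant, and put
$$L=\max\{|A_0|,|B_0|\},\qquad\theta=e^{-\varepsilon L}/(2L).$$
Suppose an exact algorithm is $(\varepsilon,\delta)$-private on $Q$. Draw $r$ uniformly from $Q$, and write $\mu_t\otimes\nu_t$ for its law given $\mathcal G_t$. Let $T$ be the first time that an entry of $\mu_t$ or $\nu_t$ is below $\theta$. By (6), $T$ is almost surely finite.

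For consecutive points $u,v$ of $A_0$, in either order, with witness $c$, define
$$Y_{u,v}=\nu_T(c)\,\big(\mu_T(u)-e^\varepsilon\mu_T(v)\big)_+ .$$
The event $E=\{\mu_T(u)>e^\varepsilon\mu_T(v)\}$ is determined by the view of $B$, and $(u,c)\equiv_B(v,c)$. Hence
$$\mathbb E\,Y_{u,v}=\frac{\Pr_{(u,c)}(E)-e^\varepsilon\Pr_{(v,c)}(E)}{|Q|}\le\frac\delta4 .$$
Define the corresponding variables for $B_0$, and let $Y$ be the sum of all these variables. There are at most $4L$ of them, so $\mathbb E\,Y\le L\delta$.

Only one of the two laws changes at time $T$. Suppose it is $\mu$, the other case being symmetric. Then every entry of $\nu_T$ is at least $\theta$. Follow the chain from an entry of $\mu_T$ that is at least $1/L$ to one that is below $\theta$. Iterating along its links gives
$$\frac1L\le e^{\varepsilon L}\Big(\theta+\sum\big(\mu_T(u)-e^\varepsilon\mu_T(v)\big)_+\Big).$$
The sum is therefore at least $\theta$, so $Y\ge\theta^2$ almost surely. We conclude that $\delta\ge\theta^2/L$. ∎

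Lemmas 3.7 and 3.8 give our second main result.

**Theorem 3.9 (Characterization of differential privacy).** Let the network be strongly connected, $f$ regular, $\mathcal C$ hereditary and $\varepsilon\ge0$. The following are equivalent.

(a) For every compact $Q\subset X$ and every $\delta>0$, some exact algorithm is $(\varepsilon,\delta)$-private on $Q$ against $\mathcal C$.

(b) Conditions (S1) and (S2) hold.

**Remark 3.2 (Comparison of the conditions).** The answer does not depend on $\varepsilon$. For regular $f$ and hereditary $\mathcal C$, (S1) and (S2) imply (D1) and (D2). Indeed, (S1) makes (D1) trivial. Of two disjoint blocks one is separable, by the first paragraph of the proof of Lemma 3.7, and (3) then gives (D2). Section 4 shows that the converse fails. □

The next statement is a real-valued counterpart of the zero-one law of [11].

**Corollary 3.10 (Threshold coalitions).** Let $N\ge4$, let the references be scalar, and let $f$ be regular. Let $\mathcal C$ consist of all coalitions of size at most $t$, and assume (S1). If $t<N/2$, statement (a) of Theorem 3.9 holds. If $t\ge N/2$, it holds if and only if
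$$f(r)=g\Big(r^j,\sum_{i\ne j}\varphi_i(r^i)\Big)\tag{7}$$
for some agent $j$ and analytic functions $g,\varphi_i$. For symmetric $f$, (7) is equivalent to $f(r)=g(\sum_i\varphi(r^i))$.

*Proof.* For $t<N/2$, (S2) is vacuous. Under (7), every nonempty set avoiding $j$ is separable, so (S2) holds.

Conversely, assume (S2) and $t\ge N/2$. Call two agents *twins* if they form a module. By closure under symmetric differences, this defines an equivalence relation. Suppose every class has at most $N-2$ members. Then there are two disjoint pairs $A,B$ that are not modules, which contradicts (S2) if $N=4$.

Let $N\ge5$. A nonmodule can be turned into a module by adding one agent in at most one way, since it would otherwise be the intersection of two modules. So we can repeatedly enlarge the smaller of $A$ and $B$, keeping them disjoint nonmodules, until one agent $x$ remains and $|A|-|B|\in\{0,1\}$.

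If $N$ is odd, (S2) makes both $A\cup\{x\}$ and $B\cup\{x\}$ modules, so their difference $A$ is a module. If $N$ is even, (S2) makes $B\cup\{x\}$ a module. Then for every $y\in A$, the set $B\cup\{y\}$ is not a module, so $(A\cup\{x\})\setminus\{y\}$ is one. Taking symmetric differences shows that all pairs in $A$ are modules, and hence $A$ is a module. Both cases are contradictions.

Thus all agents other than some $j$ are twins. Their singletons are children of one complete node, which is $\mathcal V\setminus\{j\}$ or $\mathcal V$, and Lemma 3.6 gives (7). If $f$ is symmetric, all agents are twins and $f=g(\sum_i\varphi_i(r^i))$. The partial derivatives of $f$ agree on the diagonal, so the $\varphi_i$ differ only by constants. ∎

## 4 Demonstration Examples

We return to the dispatch problem of [1]. Generator $i$ has private parameters $\alpha^i,\beta^i>0$ and, up to a constant, the cost $(p^i+\alpha^i)^2/(2\beta^i)$. For a public demand $\mathcal P_D>0$, its optimal output is $p^{i\star}=\beta^i\lambda-\alpha^i$, where the price is
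$$\lambda=\frac{\mathcal P_D+\sum_i\alpha^i}{\sum_i\beta^i}.$$

By Corollary 3.5, any exact computation of the two averages reveals both $\sum_{i\in K}\alpha^i$ and $\sum_{i\in K}\beta^i$ for each block $K$. This is the entire supply curve of the block. The price, however, minimizes $\sum_i\big(\beta^iz^2/2-(\alpha^i+\mathcal P_D/N)z\big)$. Applying the corollary to it shows that the minimum deterministic leakage is only the price and the total output $\sum_{i\in K}p^{i\star}$ of each block.

The price is regular. No proper set of generators is separable, because $\lambda_{\beta^i}/\lambda_{\alpha^i}=-\lambda$ depends on every agent. For hereditary $\mathcal C$, statement (a) of Theorem 3.9 therefore holds exactly when (S1) holds and no two coalitions are complementary. For example, with $N\ge3$ and noncolluding malicious agents, (S1) alone suffices.

Now consider local broadcast on the directed ring with audiences $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$. Let $\mathcal C$ consist of the singletons, $\{1,2\}$ and $\{3,4\}$. Every coalition has one block, and the only disjoint blocks are $\{1,2\}$ and $\{3,4\}$. For positive references, the two theorems give the following.

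| Consensus value | Deterministic privacy | Theorem 3.9(a) |
|---|---|---|
| $u+ur^3+r^4$, with $u=r^1+r^2+r^1(r^2)^2$ | yes | yes |
| dispatch price $\lambda$ | yes | no, for any $\varepsilon$ |
| $r^1r^3+r^2r^4$ | no | no, for any $\varepsilon$ |

In the first row $\{1,2\}$ is separable. In the last row neither pair is separable, and (D2) fails at $(2,2,2,2)$. There, replacing either pair by $(1,3)$ preserves the value $8$, while replacing both gives $10$.

## 5 Conclusion

We characterized when exact consensus on an arbitrary function is compatible with deterministic privacy, on any strongly connected network and against any family of passive coalitions. For real-valued analytic functions with nonvanishing partial derivatives and hereditary coalition families, we also characterized differential privacy with arbitrarily small $\delta$ on compact sets. In that class the second requirement is strictly more restrictive, and the dispatch price lies in the gap. We did not address the communication cost of these guarantees, or the second characterization for vector-valued and nonmonotone functions.
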